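\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\seta}{\mathscr{A}}
\newcommand{\setc}{\mathscr{C}}
\newcommand{\setr}{\mathscr{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Competitive CARA portfolio selection under a random interest rate:\\ Sharp integrability of the Nash equilibrium}
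\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how integrable the Nash equilibrium of the competitive CARA portfolio game is when the interest rate is a bounded stochastic process. We assume that the Sharpe ratio is bounded, the rate stays in a band $[r_-,r_+]$ up to the horizon $T$, and the mean competition weight is less than one.
In the market of Wang, Xu and Zhang, which has one Brownian motion, the $L^2(0,T)$ norm of each equilibrium strategy has an exponential moment. An example shows that it need not have all of them, so there may be no equilibrium in BMO strategies.
When the coefficients may also depend on an untraded Brownian motion, there is still a unique equilibrium among the strategies whose discounted gains are martingales under the minimal martingale measure. Its moments of order less than $q^*=1/(1-e^{-(r_+-r_-)T})$ are finite.
This exponent is optimal. For every fixed Sharpe ratio process and a Baire-generic rate in the band, the moment of order $q^*$ is infinite, whatever the agents' preferences and initial wealth.
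Consequently, the game has an equilibrium in square-integrable strategies for every rate in the band if and only if $(r_+-r_-)T<\log 2$.
For identical agents we also construct explicit markets in which equilibrium wealth has a Pareto tail of any prescribed exponent above $q^*$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In Merton's continuous-time model \cite{Merton}, an investor with constant absolute risk aversion (CARA) holds an amount of stock that does not depend on her wealth. Espinosa and Touzi \cite{ET} and Lacker and Zariphopoulou \cite{LZ} found equilibria with the same property for CARA agents who compare their terminal wealth with the population average. These works take the interest rate to be zero. For a deterministic rate and a bounded Sharpe ratio, the optimal CARA strategy generates a BMO martingale, even in an incomplete market; see Hu, Imkeller and M\"uller \cite{HIM}. Portfolio games are therefore usually posed for square-integrable strategies \cite{LZ} or BMO strategies \cite{FdR}. Frei and dos Reis \cite{FdR} showed that an equilibrium can fail to exist, but their agents have different trading constraints.

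Wang, Xu and Zhang \cite{WXZ}, building on Hu, Shi and Xu \cite{HSX}, allowed the interest rate to be any bounded adapted process. They proved that the CARA game has a unique equilibrium when the mean competition weight is less than one, and that it is an affine feedback of wealth. Their theorem has two limitations. First, its admissible strategies are only locally square integrable, whereas their power utility equilibrium is BMO. Second, a single Brownian motion drives the market, so the stock hedges the interest rate perfectly. We call such a rate \emph{spanned}. After discounting, a random rate acts as a random risk tolerance. Hu and Zariphopoulou \cite{HZ} studied games with random risk tolerance, again in a complete market.

In this paper we find out how far both limitations can be relaxed. Let the rate take values in $[r_-,r_+]$, where $r_-<r_+$, and put
\begin{equation}\label{qstar}
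\kappa\triangleq(r_+-r_-)T,\qquad q^*\triangleq\frac{1}{1-e^{-\kappa}}.
\end{equation}
All agents trade the same stock without constraints. In this summary the Sharpe ratio is bounded and the mean competition weight is less than one.

For a spanned rate, the $L^2(0,T)$ norm of each equilibrium strategy has an exponential moment. It need not have all exponential moments, however narrow the band is. So the CARA theorem of \cite{WXZ} cannot be improved to BMO strategies (Theorem \ref{spanned}).

With one untraded Brownian motion, exponential tails give way to power tails. There is still a unique equilibrium in a large linear class of strategies (Theorem \ref{NE}), and it has all moments of order less than $q^*$ (Theorem \ref{upper}). Our main result is the matching lower bound. For any given Sharpe ratio process, a constant one included, a generic rate makes the moment of order $q^*$ infinite for every population of agents (Theorem \ref{lower}). Hence existence in the square-integrable class of \cite{LZ} is guaranteed exactly when $\kappa<\log2$. A band from $0$ to $7\%$ over ten years is already too wide. Theorem \ref{example} gives explicit markets with Pareto tails.

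The proofs borrow from three sources. Our duality lemma adapts to a random rate the arguments of Rockafellar \cite{Rock}, Delbaen et al.\ \cite{six}, Kabanov and Stricker \cite{KS} and Schachermayer \cite{Sch}, which give martingale properties of optimal wealth. To reach higher moments we prove that the running maximum of optimal discounted wealth is at most $K=e^\kappa$ times its final value, up to an error with exponential tails. The resulting exponent $K/(K-1)$ is known from $A_1$ weights \cite{BSW} and from martingales with an imposed drawdown constraint \cite{CEO}. Finally, our examples are built from planar martingales that move in one coordinate at a time, as in Burkholder \cite{Bur}, Aumann and Hart \cite{AH} and Faraco's staircase laminates \cite{Far}. To our knowledge, the drawdown estimate for an unconstrained CARA investor and the thresholds above are new.

Section \ref{PF} sets up the game and reduces it to one control problem. Sections \ref{SP} and \ref{UN} treat spanned and unspanned rates. Section \ref{CR} lists some open questions, and the appendix proves the duality lemma.

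\subsection*{Notation}

Let $W$ and $B$ be independent one-dimensional Brownian motions on $(\Omega,\cF,\BP)$, with augmented filtration $\{\cF_t\}_{0\le t\le T}$ and $\cF=\cF_T$. All processes are progressively measurable, and $\BE_t$ is the conditional expectation given $\cF_t$. For a process $\pi$ we put $\|\pi\|\triangleq(\int_0^T\pi(t)^2\dd t)^{1/2}$. We use the following spaces.
\medskip

\begin{tabular}{rl}
$L^{2,\mathrm{loc}}$: & processes with $\|\pi\|<\infty$ a.s.;\\
$\cH^q$: & processes with $\BE[\|\pi\|^q]<\infty$, where $q>1$;\\
$\cH^{\mathrm{BMO}}$: & processes for which $\int_0^\cdot\pi\dd W$ is a BMO martingale.
\end{tabular}
\medskip

\noindent The norm of $L^2(\BP)$ is $\|\cdot\|_2$. The letter $c$ denotes a positive constant that may change between occurrences. We write $a\asymp b$ if $a/b$ is bounded above and away from zero for large values of the argument. A random variable $F\ge0$ \emph{has an exponential moment} if $\BE[e^{\lambda F}]<\infty$ for some $\lambda>0$.

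\section{Problem Formulation}\label{PF}

We first describe the market and the agents. We then define the strategy classes and characterize the equilibria in each of them.

\subsection{The financial market and agents' preferences}

The bank account $S_0$, with $S_0(0)=1$, and the stock $S_1$ satisfy
\[
\dd S_0=rS_0\dd t,\qquad \dd S_1=S_1\big[(r+\sigma\rho)\dd t+\sigma\dd W\big].
\]
The Sharpe ratio $\rho$ is a bounded process, and the volatility $\sigma$ is a process bounded above and away from zero. Unless we say otherwise, they are arbitrary and fixed. The rate $r$ belongs to the set $\setr$ of processes with values in $[r_-,r_+]$. With the distance $\BE\int_0^T|r-r'|\dd t$, this is a complete metric space. A subset is \emph{residual} if it contains a countable intersection of dense open sets; by Baire's theorem it is then dense. The market of \cite{WXZ} is the case where all coefficients are adapted to $W$. We write
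\[
R\triangleq S_0(T),\qquad R_\pm\triangleq e^{r_\pm T},\qquad K\triangleq R_+/R_-=e^\kappa,
\]
so that $R_-\le R\le R_+$ and $q^*=K/(K-1)$.

Let $N\triangleq\mathcal{E}(-\int_0^\cdot\rho\dd W)$ and $\tW\triangleq W+\int_0^\cdot\rho\dd t$. Under the minimal martingale measure $\BQ\triangleq N(T)\cdot\BP$, the pair $(\tW,B)$ is a Brownian motion. The variable $\sup_t|\log N(t)|$ has sub-Gaussian tails under both measures. By H\"older's inequality, having an exponential moment means the same under $\BP$ and $\BQ$. Likewise, a moment of order $q$ under one measure gives all lower moments under the other.

There are $n\ge2$ agents. Agent $j$ starts with $x^{(j)}\in\BR$ and holds the amount $\pi^{(j)}$ in the stock. Her wealth is
\[
X^{(j)}=S_0\,\big(x^{(j)}+G^{\pi^{(j)}}\big),\qquad\text{where}\quad G^\pi\triangleq\int_0^\cdot\frac{\sigma\pi}{S_0}\dd\tW
\]
is the discounted gain of $\pi$. She has risk tolerance $\delta_j>0$ and competition weight $\theta_j\in[0,1]$, and she maximizes
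\[
J^{(j)}\big(\pi^{(j)},\pi^{(-j)}\big)\triangleq-\BE\Big[\exp\Big\{-\frac{X^{(j)}(T)-\theta_j\overline X(T)}{\delta_j}\Big\}\Big]\in[-\infty,0).
\]
A bar denotes the average over the agents, and $\pi^{(-j)}$ lists the strategies of the other agents. A \emph{population} is a choice of $n$ and $(x^{(j)},\delta_j,\theta_j)_{j\le n}$.

\subsection{Admissible strategy sets and Nash equilibria}

Let $\cG$ be the space of $\BQ$-martingales of the form $\int_0^\cdot g\dd\tW$ with $g\in L^{2,\mathrm{loc}}$. Let $\cG_b$ be the subspace of bounded ones. Set
\[
\seta\triangleq\{\pi\in L^{2,\mathrm{loc}}:G^\pi\in\cG\},\qquad \seta_b\triangleq\{\pi\in L^{2,\mathrm{loc}}:G^\pi\in\cG_b\}.
\]

\begin{definition}
An admissible class is a linear space $\setc$ with $\seta_b\subset\setc\subset\seta$. A vector $(\pi^{(1,*)},\dots,\pi^{(n,*)})\in\setc^n$ is a Nash equilibrium in $\setc$ if
\[
J^{(j)}\big(\pi,\pi^{(-j,*)}\big)\le J^{(j)}\big(\pi^{(j,*)},\pi^{(-j,*)}\big)\qquad\text{for all }\pi\in\setc,\ 1\le j\le n.
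\]
\end{definition}

Each $\cH^q$ is an admissible class, by the Burkholder--Davis--Gundy (BDG) inequality under $\BQ$. So is $\cH^{\mathrm{BMO}}$, because the Girsanov transform between $\BP$ and $\BQ$ preserves BMO martingales \cite{Kaz}.

\subsection{Reduction to one control problem}

For $r\in\setr$ and $x\in\BR$, consider
\begin{equation}\label{primal}
u(r,x)\triangleq\inf_{G\in\cG}\Phi_{r,x}(G),\qquad \Phi_{r,x}(G)\triangleq\BE\big[e^{-R(x+G(T))}\big].
\end{equation}
Let $\cZ$ be the convex cone of random variables $Z\ge0$ such that $\BE[Z\log^+Z]<\infty$ and $\BE[ZG(T)]=0$ for all $G\in\cG_b$. It contains $N(T)$. The dual functional is
\[
\cD_{r,x}(Z)\triangleq\BE\Big[\frac ZR\Big(1-\log\frac ZR\Big)-xZ\Big].
\]
It comes from the elementary inequality
\begin{equation}\label{fenchel}
e^{-Rw}+zw\ge\frac zR\Big(1-\log\frac zR\Big),\qquad w\in\BR,\ z\ge0,
\end{equation}
in which equality holds if and only if $z=Re^{-Rw}$. The next lemma is proved in the appendix. Its third part is the drawdown estimate.

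\begin{lemma}\label{dual}
Let $r\in\setr$ and $x\in\BR$.
\begin{enumerate}[(i)]
\item Problem \eqref{primal} has a unique minimizer $\widehat G$, and the infimum over $\cG_b$ also equals $u(r,x)$.
\item Put $\xi\triangleq x+\widehat G$ and $Y(r,x)\triangleq R\,\xi(T)$. Then $Z(r,x)\triangleq Re^{-Y(r,x)}$ belongs to $\cZ$, and
\[
u(r,x)=\cD_{r,x}(Z(r,x))=\max_{Z\in\cZ}\cD_{r,x}(Z).
\]
\item There is a random variable $\Gamma\ge0$ with an exponential moment such that
\begin{equation}\label{drawdown}
\sup_{t\le T}\xi(t)\le K\xi(T)+\Gamma.
\end{equation}
\end{enumerate}
\end{lemma}

We write $y(r,x)\triangleq\BE[Z(r,x)]$, and $\widehat\pi_x$ for the strategy whose gain is $\widehat G$. Three consequences will be used. First, $Y(r,x)^-$ has an exponential moment, since $u(r,x)<\infty$. Second, the equality case of \eqref{fenchel} gives a verification rule:
\begin{equation}\label{verify}
G\in\cG,\quad Z=Re^{-R(x+G(T))}\in\cZ,\quad\BE[ZG(T)]=0\qquad\Longrightarrow\qquad G=\widehat G.
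\end{equation}
Third, every $G\in\cG_b$ satisfies
\begin{equation}\label{stable}
\big\|e^{-R(x+G(T))/2}-e^{-Y(r,x)/2}\big\|_2^2\le\Phi_{r,x}(G)-u(r,x).
\end{equation}
Indeed, the left side equals $\Phi_{r,x}(G)+u(r,x)-2\Phi_{r,x}((G+\widehat G)/2)$.

\begin{theorem}[Nash equilibria in an admissible class]\label{NE}
Put $w_j\triangleq(x^{(j)}-\theta_j\bar x)/\delta_j$ and $Y_j\triangleq Y(r,w_j)$.
\begin{enumerate}[(i)]
\item The Nash equilibria in an admissible class $\setc$ are the Nash equilibria in $\seta$ that lie in $\setc^n$.
\item If $\bar\theta<1$, there is a unique Nash equilibrium in $\seta$. Its strategies and terminal wealth are
\begin{equation}\label{eq}
\pi^{(j,*)}=\delta_j\widehat\pi_{w_j}+\frac{\theta_j}{n(1-\bar\theta)}\sum_{k=1}^n\delta_k\widehat\pi_{w_k},\qquad
X^{(j,*)}(T)=\delta_jY_j+\frac{\theta_j}{n(1-\bar\theta)}\sum_{k=1}^n\delta_kY_k.
\end{equation}
\item If $\bar\theta=1$, there are infinitely many Nash equilibria in $\seta$ when $\sum_j\delta_jY_j=0$ a.s., and none otherwise.
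\end{enumerate}
\end{theorem}

\begin{proof}
The payoff of agent $j$ is $-\Phi_{r,w_j}(G)$, where $G$ is the gain of $(\pi^{(j)}-\theta_j\bar\pi)/\delta_j$. Fix $\pi^{(-j)}\in\setc^{n-1}$. Since $\theta_j/n<1$, this relative strategy ranges over all of $\setc$ as $\pi^{(j)}$ does. By Lemma \ref{dual}(i), the supremum of her payoff is $-u(r,w_j)$. So a vector in $\setc^n$ is an equilibrium if and only if
\[
\pi^{(j)}-\theta_j\bar\pi=\delta_j\widehat\pi_{w_j},\qquad1\le j\le n.
\]
This system does not involve $\setc$, which proves (i). Averaging gives $(1-\bar\theta)\bar\pi=\frac1n\sum_k\delta_k\widehat\pi_{w_k}$, and (ii) follows. If $\bar\theta=1$, the system is solvable exactly when $\sum_k\delta_k\widehat\pi_{w_k}=0$, and then $\bar\pi\in\seta$ is arbitrary. In this case $\sum_k\delta_kw_k=0$. An element of $\cG$ is determined by its terminal value, so (iii) follows.
\end{proof}

\section{The spanned interest rate case}\label{SP}

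In this section we find the exact order of integrability of the equilibrium \eqref{eq} in the market of \cite{WXZ}.

\begin{theorem}[Integrability for a spanned rate]\label{spanned}
\leavevmode
\begin{enumerate}[(i)]
\item If $r$ and $\rho$ are adapted to $W$ and $\bar\theta<1$, then each $\|\pi^{(j,*)}\|$ has an exponential moment.
\item Let $\rho$ be a nonzero constant. There is an $r\in\setr$, adapted to $W$, such that for every population with $\bar\theta<1$ and every $j$,
\[
\BE\big[e^{\lambda\|\pi^{(j,*)}\|}\big]=\infty\qquad\text{for all large }\lambda.
\]
For these populations the game has no Nash equilibrium in $\cH^{\mathrm{BMO}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $H\triangleq N/S_0$. Given $x$, choose the constant $a$ so that $F\triangleq(a-\log H(T))/R$ has $\BQ$-mean $x$. Since $F$ and $N$ depend only on $W$, martingale representation gives $\EQ_\cdot[F]-x\in\cG$. Also $Re^{-RF}=e^{-a}N(T)$. By \eqref{verify}, $Y(r,x)=a-\log H(T)$. Hence, for some constants $a_j$,
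\begin{equation}\label{complete}
X^{(j,*)}(T)=a_j-\ell_j\log H(T),\qquad\ell_j\triangleq\delta_j+\frac{\theta_j\bar\delta}{1-\bar\theta}>0.
\end{equation}
Let $G=\int_0^\cdot g\dd\tW$ be the gain of $\pi^{(j,*)}$. Then $G(T)$ is sub-Gaussian under $\BQ$, and $\|g\|$ is comparable to $\|\pi^{(j,*)}\|$.

We use the Garsia--Neveu inequality \cite{DM}: if a continuous increasing adapted process $A$ with $A(0)=0$ satisfies $\BE_\tau[A(T)-A(\tau)]\le\BE_\tau[V]$ for all stopping times $\tau$, then $\BE[A(T)^k]\le k^k\BE[V^k]$ for $k\ge1$. Applied under $\BQ$ with $A=\langle G\rangle$ and $V=G(T)^2$, it gives
\[
\EQ\big[\|g\|^{2k}\big]\le k^k\,\EQ\big[G(T)^{2k}\big]\le(ck)^{2k},\qquad k=1,2,\dots
\]
Thus $\EQ[\cosh(\lambda\|g\|)]<\infty$ for small $\lambda>0$.

(ii) Let $r=r_-$ on $[0,2T/3]$. Afterwards let $r=r_+$ if $\tW(2T/3)>\tW(T/3)$, and $r=r_-$ otherwise. Put $V\triangleq\tW(T/3)$. By \eqref{complete},
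\[
X^{(j,*)}(T)/R=\ell_j\rho V/R+F',
\]
where $R$ and $F'$ depend only on the increments of $\tW$ after $T/3$. On $(T/3,T]$ we therefore have $g=\ell_j\rho Vb+g'$, where $b$ and $g'$ are the integrands representing $1/R$ and $F'$. Under $\BQ$, the variable $V$ is centered Gaussian and independent of $(b,g')$. Averaging over the sign of $V$ and using convexity, we get
\[
\EQ\big[e^{\lambda\|g\|}\big]\ge\EQ\big[e^{\lambda\ell_j|\rho V|\,\|b\|}\big]\ge\EQ\Big[\exp\Big\{\frac{\lambda^2\ell_j^2\rho^2T}{6}\|b\|^2\Big\}\Big].
\]
The continuous martingale $\EQ_t[1/R]$ starts at the midpoint of an interval and runs until it reaches an endpoint. By the Dambis--Dubins--Schwarz theorem, $\|b\|^2$ has the law of a Brownian exit time from that interval. So the right side is infinite for large $\lambda$. The Cauchy--Schwarz inequality transfers the conclusion to $\BP$.

If $\pi\in\cH^{\mathrm{BMO}}$, then $\|\pi\|^2$ has an exponential moment by the John--Nirenberg inequality \cite{Kaz}, so $\|\pi\|$ has all exponential moments. Theorem \ref{NE}(i) gives the last claim.
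\end{proof}

\begin{remark}
The equilibrium \eqref{complete} is the one in \cite[Theorem 3.5]{WXZ}. In the notation of that paper, the process $\exp\{-\psi(X^{(j)}-\theta_j\overline X)/\delta_j+\varphi\}$ is a constant multiple of $H/\psi$ in equilibrium, and $\log\psi$ and $\varphi$ are bounded. So their strategies lie in $\seta$ and produce terminal wealth of the form \eqref{complete}.
\end{remark}

\section{The unspanned interest rate case}\label{UN}

We now let $r$ be any element of $\setr$. Theorem \ref{upper} derives a tail bound from the drawdown estimate. Lemma \ref{stair} constructs a planar martingale with a tail of the same order, and Theorem \ref{example} turns it into a market. Theorem \ref{lower} then inserts this construction into an arbitrary market.

\begin{theorem}[Moments below the critical order]\label{upper}
Let $r\in\setr$ and $\bar\theta<1$. There is a constant $c$ such that, for every $j$,
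\[
\BQ\Big(\sup_{t\le T}|X^{(j,*)}(t)|\ge m\Big)\le c\,m^{-q^*},\qquad m>0.
\]
For $1<q<q^*$, the vector \eqref{eq} is the unique Nash equilibrium in $\cH^q$.
\end{theorem}

\begin{proof}
By \eqref{eq}, it suffices to prove the tail bound for the process $\xi$ of Lemma \ref{dual}. Since $\xi(T)^-$ has all moments, so does $\sup_t\xi(t)^-$, by Doob's inequality under $\BQ$.

Put $M\triangleq\sup_t\xi(t)$, which is $\BQ$-integrable by \eqref{drawdown}, and $\phi(m)\triangleq\EQ[(M-m)^+]$. For $m>|x|+1$, optional stopping gives $\EQ[\xi(T);M\ge m]=m\,\BQ(M\ge m)$. Together with \eqref{drawdown}, this yields
\begin{align*}
\phi(m)&\le(K-1)m\,\BQ(M\ge m)+\EQ[\Gamma;M\ge m]\\
&\le\big((K-1)m+\sqrt m\big)\BQ(M\ge m)+\EQ\big[\Gamma;\Gamma>\sqrt m\big].
\end{align*}
The function $\phi$ is Lipschitz, with $\phi'(m)=-\BQ(M\ge m)$ a.e. The function
\[
v(m)\triangleq\big((K-1)\sqrt m+1\big)^{2/(K-1)}
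\]
satisfies $v=((K-1)m+\sqrt m)\,v'$. Therefore
\[
(v\phi)'(m)\le v'(m)\,\EQ\big[\Gamma;\Gamma>\sqrt m\big].
\]
The right side is integrable at infinity because $\Gamma$ has an exponential moment. So $\phi(m)\le cm^{-1/(K-1)}$ for large $m$, and
\[
\BQ(M\ge2m)\le\phi(m)/m\le cm^{-K/(K-1)}.
\]

By the BDG inequality, $\|\pi^{(j,*)}\|$ has all $\BQ$-moments of order less than $q^*$. The same then holds under $\BP$, and Theorem \ref{NE} completes the proof.
\end{proof}

To show that $q^*$ is optimal, we choose the optimal wealth and its marginal utility first, and then read off the interest rate from the relation $Z=Re^{-R\xi(T)}$.

\begin{definition}
A staircase consists of points $P_0,P_1,\dots$ and exit points $E_k=(x_k,y_k)$, $k\ge0$, in $\BR\times(0,\infty)$, together with numbers $s_k\in(0,1)$, such that
\[
P_k=(1-s_k)P_{k+1}+s_kE_k,
\]
and these three points lie on a horizontal or a vertical line. The exit probabilities are $p_k\triangleq s_k\prod_{i<k}(1-s_i)$. The truncation at $d$ keeps the first $d$ steps and sets $E_d\triangleq P_d$ and $p_d\triangleq\prod_{i<d}(1-s_i)$.
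\end{definition}

We \emph{run} a staircase along times $0=t_0<t_1<\cdots$ as follows. Suppose the current position at time $t_k$ is $P_k$. For a horizontal step take the increment of $\tW$ over $[t_k,t_{k+1}]$, and for a vertical step that of $B$. If the increment exceeds its upper $s_k$-quantile under $\BQ$, move to $E_k$ and stop. Otherwise move to $P_{k+1}$. The exit index $\iota$ satisfies $\BQ(\iota=k)=p_k$.

Consider a truncated staircase, and let $x$ be the abscissa of $P_0$. Martingale representation on each step shows that $x_\iota-x$ is the terminal value of an element of $\cG_b$. It also shows that $y_\iota$ is a constant plus a bounded stochastic integral with respect to $B$. By orthogonality,
\begin{equation}\label{orth}
\EQ[y_\iota G(t_d)]=0\quad\text{for all }G\in\cG_b,\qquad\text{and in particular}\qquad\sum_{k\le d}p_k(x_k-x)y_k=0.
\end{equation}

\begin{lemma}\label{stair}
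Let $0<\alpha<\beta$, $q\triangleq\beta/(\beta-\alpha)$ and $f_a(x)\triangleq ae^{-ax}$. Put
\[
\mathcal O\triangleq\Big\{(x,y):\min_{\alpha\le a\le\beta}f_a(x)<y<\max_{\alpha\le a\le\beta}f_a(x)\Big\}.
\]
Every point of $\mathcal O$ starts a staircase with the following properties.
\begin{enumerate}[(i)]
\item Each $P_k$ and each $E_k$ lies on the graph of some $f_a$ with $a\in[\alpha,\beta]$. For all but finitely many $E_k$ one can take $a\in\{\alpha,\beta\}$. The abscissas are bounded below and the ordinates are bounded.
\item $\sum_kp_k=1$ and $\sum_kp_k\one_{\{x_k>m\}}\asymp m^{-q}$.
\item The abscissa of $P_d$, multiplied by $\prod_{i<d}(1-s_i)$, tends to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large integers $k$, say $k\ge k_0$, the points
\[
V_k\triangleq\big(k^2,f_\alpha((k+1)^2)\big),\qquad V_k'\triangleq\big(k^2,f_\alpha((k+2)^2)\big)
\]
lie strictly between the graphs of $f_\beta$ and $f_\alpha$.

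Split $V_k$ vertically between $V_k'$ and the exit point $(k^2,f_\alpha(k^2))$. The conditional probability of exit is at most $f_\alpha((k+1)^2)/f_\alpha(k^2)=e^{-\alpha(2k+1)}$.

Split $V_k'$ horizontally between $V_{k+1}$ and the exit point on the graph of $f_\beta$. That point has abscissa
\[
b_k=\frac\alpha\beta(k+2)^2+\frac1\beta\log\frac\beta\alpha<k^2,
\]
and the conditional probability of exit is
\[
\frac{2k+1}{(k+1)^2-b_k}=\frac{2q}{k}+O(k^{-2}).
\]
Hence the probability of going from $V_{k_0}$ to $V_k$ is $\asymp k^{-2q}$. An exit before $V_k$ has abscissa at most $k^2$, and an exit after $V_k$ has abscissa at least $\alpha k^2/\beta$. As $q>1$, all the claims follow for the starting point $V_{k_0}$.

The set $\mathcal O$ is the region between two continuous graphs that never meet, so it is open and connected. Any of its points can therefore be joined to $V_{k_0}$ by finitely many horizontal and vertical segments in $\mathcal O$. Extend each segment slightly backwards to obtain an exit point in $\mathcal O$. This adds finitely many steps, after which $V_{k_0}$ is reached with positive probability. By continuity in $a$, every point of $\mathcal O$ lies on the graph of some $f_a$.
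\end{proof}

\begin{theorem}[An equilibrium with a Pareto tail]\label{example}
Let the agents be identical, with data $(x,\delta,\theta)$ and $\theta<1$, and let $q>q^*$. Define $T_0\in(0,T)$ by $1/q=1-e^{-(r_+-r_-)(T-T_0)}$, and take $\sigma=1$ and $\rho=\one_{(T_0,T]}$. There is an $r\in\setr$, which takes finitely many values and changes only at time $T_0$, such that
\[
\BP\big(X^{(j,*)}(T)>m\big)\asymp m^{-q}.
\]
\end{theorem}

\begin{proof}
Put $w\triangleq(1-\theta)x/\delta$. Apply Lemma \ref{stair} with $\alpha=R_-$, $\beta=e^{r_-T_0+r_+(T-T_0)}$ and a starting point of abscissa $w$. Run the staircase along $t_k=T_0(1-2^{-k})$. The exit point is known at time $T_0$, and $y_\iota=f_R(x_\iota)$ for a random variable $R\in[\alpha,\beta]$ that is a function of $\iota$ and takes finitely many values. Let $r=r_-$ on $[0,T_0]$. On $(T_0,T]$, let $r$ be the constant for which $S_0(T)=R$. Then $r\in\setr$.

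By Lemma \ref{stair}(ii) and (iii), the exit abscissas of the truncations converge to $x_\iota$ in $L^1(\BQ)$. Hence
\[
G(T)\triangleq x_\iota-w+\frac{\tW(T)-\tW(T_0)}{R}
\]
is the terminal value of some $G\in\cG$. Moreover,
\[
Z\triangleq Re^{-R(w+G(T))}=e^{-(T-T_0)/2}\,y_\iota N(T).
\]
The ordinates are bounded, so we may let $d\to\infty$ in \eqref{orth}. This gives $Z\in\cZ$ and $\EQ[y_\iota(x_\iota-w)]=0$, whence $\BE[ZG(T)]=0$. By \eqref{verify} and \eqref{eq},
\[
X^{(j,*)}(T)=\frac{\delta}{1-\theta}\big(Rx_\iota+\tW(T)-\tW(T_0)\big).
\]
Since $\BP=\BQ$ on $\cF_{T_0}$, we have $\BP(Rx_\iota>m)\asymp m^{-q}$. The other term is an independent Gaussian variable, which does not change the order of the tail.
\end{proof}

To reach $q^*$ itself, and to allow any Sharpe ratio, we run staircases in a very short time. Put
\[
\Psi(r,x)\triangleq\BE\big[(Y(r,x)^+)^{q^*}\big]\in[0,\infty].
\]

\begin{lemma}\label{insert}
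\leavevmode
\begin{enumerate}[(i)]
\item $\Psi(r,x)$ is nondecreasing in $x$ and lower semicontinuous in $r$.
\item Let a staircase truncated at $d$ start at abscissa $x$, and suppose that $y_k=y(r_k,x_k)$ for some $r_0,\dots,r_d\in\setr$. Run it on $[0,t]$ with equal time steps, and let $\iota=\iota_t$ be the exit index. Let $r^t$ equal $r_0$ on $[0,t]$ and $r_\iota$ on $(t,T]$. Then
\[
\liminf_{t\downarrow0}\Psi(r^t,x)\ge\sum_{k\le d}p_k\Psi(r_k,x_k),\qquad
\limsup_{t\downarrow0}\BE\int_0^T|r^t-r_0|\dd s\le\kappa(1-p_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi$ and $\xi'$ be the optimal processes for $x<x'$. Let $\tau$ be their first meeting time, or $T$ if they do not meet. Exchange their increments after $\tau$. The new gains are in $\cG$ and the sum of the two costs is unchanged, so both new gains are optimal. By uniqueness, $\xi(T)=\xi'(T)$ on $\{\tau<T\}$. Thus $Y(r,x)\le Y(r,x')$.

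Next, write
\begin{equation}\label{hm}
\Psi(r,x)=\sup_{m\ge1}\BE\big[h_m(e^{-Y(r,x)/2})\big],\qquad h_m(z)\triangleq\min\big\{((-2\log z)^+)^{q^*},m\big\}.
\end{equation}
Each $h_m$ is bounded and Lipschitz on $(0,\infty)$. So it suffices to show that $r\mapsto e^{-Y(r,x)/2}\in L^2(\BP)$ is continuous.

Let $r'\to r$. By Lemma \ref{dual}(ii) and dominated convergence,
\[
u(r',x)\ge\cD_{r',x}(Z(r,x))\longrightarrow u(r,x).
\]
Given $\eta>0$, choose $G\in\cG_b$ with $\Phi_{r,x}(G)\le u(r,x)+\eta$. Then $\Phi_{r',x}(G)-u(r',x)\le\eta+o(1)$. Applying \eqref{stable} to $r$ and to $r'$ gives
\[
\limsup\big\|e^{-Y(r',x)/2}-e^{-Y(r,x)/2}\big\|_2\le2\sqrt\eta.
\]

(ii) For integrable $F$ we have $\BE_t[F]\to\BE[F]$ in $L^1$ as $t\downarrow0$. Also $N(t)\to1$ in $L^1$. Since $\{\iota=k\}\in\cF_t$ and $\BQ(\iota=k)=p_k$, it follows that
\begin{equation}\label{indep}
\BE\big[F\one_{\{\iota=k\}}\big]\longrightarrow p_k\BE[F].
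\end{equation}
As $r^t=r_0$ on $\{\iota=0\}$, this proves the second claim.

Let $R_k$, $u_k$, $Y_k$ and $Z_k$ be the objects attached to $(r_k,x_k)$, and put $Z_k(t)\triangleq\BE_t[Z_k]$. Let $R^t$ be the terminal value of the bank account for $r^t$. Then $R^t-R_\iota\to0$ uniformly.

We first bound $u(r^t,x)$ from below. Let $A_t$ be the event that $y_kN(t)\le2Z_k(t)$ for all $k\le d$, and set
\[
Z^t\triangleq y_\iota N(t)\Big(\one_{A_t}\frac{Z_\iota}{Z_\iota(t)}+\one_{A_t^c}\frac{N(T)}{N(t)}\Big).
\]
Then $0\le Z^t\le2\sum_kZ_k+cN(T)$. Since $\cG_b$ is stable under stopping, each $G\in\cG_b$ is a martingale under the probability defined by any positive element of $\cZ$. So $\BE[Z^tG(T)]=\EQ[y_\iota G(t)]=0$ by \eqref{orth}, and $Z^t\in\cZ$.

Because $Z_k(t)\to y_k$, we have $Z^t-Z_\iota\to0$ a.s. Dominated convergence, \eqref{indep} and \eqref{orth} now give
\begin{equation}\label{lowu}
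\liminf_{t\downarrow0}u(r^t,x)\ge\lim_{t\downarrow0}\cD_{r^t,x}(Z^t)=\sum_kp_k\big(u_k+(x_k-x)y_k\big)=\sum_kp_ku_k.
\end{equation}

Given $\eta>0$, choose $G_k\in\cG_b$ with $\Phi_{r_k,x_k}(G_k)\le u_k+\eta$. There is a $G^t\in\cG_b$ with
\[
x+G^t(T)=x_\iota+G_\iota(T)-G_\iota(t).
\]
The variables $R^t(x+G^t(T))$ and $R_\iota(x_\iota+G_\iota(T))$ are uniformly bounded, and their difference tends to $0$ a.s. By \eqref{indep} and \eqref{lowu},
\[
\Phi_{r^t,x}(G^t)-u(r^t,x)\le\eta+o(1).
\]
Apply \eqref{stable} to $G^t$ and to each $G_k$, and use \eqref{indep} once more. We obtain
\[
\limsup_{t\downarrow0}\big\|e^{-Y(r^t,x)/2}-e^{-Y_\iota/2}\big\|_2\le2\sqrt\eta.
\]
As $\eta$ is arbitrary, $\BE[h_m(e^{-Y(r^t,x)/2})]\to\sum_kp_k\BE[h_m(e^{-Y_k/2})]$ for each $m$. The first claim follows from \eqref{hm} on letting $m\to\infty$.
\end{proof}

\begin{theorem}[Failure at the critical order]\label{lower}
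For every bounded Sharpe ratio process $\rho$ there is a residual set $\setr^*\subset\setr$ such that the following hold for every $r\in\setr^*$ and every population.
\begin{enumerate}[(i)]
\item If $\bar\theta<1$, then $\BE[(X^{(j,*)}(T)^+)^{q^*}]=\infty$ for every $j$. If $\bar\theta=1$, there is no Nash equilibrium in $\seta$.
\item There is no Nash equilibrium in $\cH^q$ for any $q\ge q^*$.
\item If $\bar\theta<1$ and $\theta_j>0$, then $J^{(j)}(\pi,\pi^{(-j,*)})=-\infty$ for every $\pi\in\cH^{q^*}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For integers $x$ and $m$, the set $\setr_{x,m}\triangleq\{r:\Psi(r,x)>m\}$ is open by Lemma \ref{insert}(i). We show that it is dense.

Consider a constant rate, with $R=a\in[R_-,R_+]$. Since $\cG$ is linear, its optimal terminal wealth from initial wealth $z$ is $az+Y^\circ$, where $Y^\circ$ is the terminal value of the minimizer of $\BE[e^{-G(T)}]$ over $\cG$. The corresponding value of $y$ is $c_0f_a(z)$, with $c_0\triangleq\BE[e^{-Y^\circ}]$.

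Fix $r\in\setr$ and $\varepsilon\in(0,1)$. Take the staircase of Lemma \ref{stair} with $(\alpha,\beta)=(R_-,R_+)$ and a starting point of abscissa $x$. Multiply all its ordinates by $c_0$. Then place a vertical step in front of it, with exit point $E_0=(x,y(r,x))$ and exit probability $p_0=1-\varepsilon$.

Every truncation of this staircase satisfies the hypothesis of Lemma \ref{insert}(ii), with $r_0=r$ and constant rates $r_k$ for $k\ge1$. When $x_k$ is large,
\[
\Psi(r_k,x_k)\ge\BE\big[((R_-x_k+Y^\circ)^+)^{q^*}\big]\ge c\,x_k^{q^*}.
\]
Lemma \ref{stair}(ii) gives $\sum_kp_k(x_k^+)^{q^*}=\infty$. So a long enough truncation has $\sum_kp_k\Psi(r_k,x_k)>m$. For small $t$, the rate $r^t$ of Lemma \ref{insert}(ii) lies in $\setr_{x,m}$ and within distance $2\kappa\varepsilon$ of $r$. This proves density.

Let $\setr^*\triangleq\bigcap_{x,m}\setr_{x,m}$ and $r\in\setr^*$. By monotonicity, $\Psi(r,x)=\infty$ for every real $x$. Each $Y(r,x)^-$ has all moments. Hence any nontrivial linear combination of variables $Y(r,x)$ with nonnegative coefficients has a positive part outside $L^{q^*}(\BP)$. With Theorem \ref{NE}, this proves (i).

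By the BDG inequality and the boundedness of $\rho$, a strategy in $\cH^{q^*}$ has terminal wealth in $L^{q^*}(\BP)$. So (ii) follows from (i) and Theorem \ref{NE}(i).

For (iii), let $X$ be the wealth of agent $j$ under $\pi\in\cH^{q^*}$. If her payoff were finite, the positive part of
\[
\frac{\theta_j}{n}\sum_{k\ne j}X^{(k,*)}(T)-\Big(1-\frac{\theta_j}{n}\Big)X(T)
\]
would have an exponential moment. Then $(\sum_{k\ne j}X^{(k,*)}(T))^+$ would lie in $L^{q^*}(\BP)$, which we have just excluded.
\end{proof}

\begin{corollary}[The existence threshold]\label{threshold}
Fix $\rho$, $\sigma$, a population with $\bar\theta<1$, and $q>1$. The game has a Nash equilibrium in $\cH^q$ for every $r\in\setr$ if and only if
\[
(r_+-r_-)T<\log\frac{q}{q-1}.
\]
For square-integrable strategies the condition is $(r_+-r_-)T<\log2$.
\end{corollary}

\begin{proof}
The inequality is equivalent to $q<q^*$. Apply Theorems \ref{upper} and \ref{lower}.
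\end{proof}

\begin{remark}
The threshold does not depend on the competition weights, so weak interaction does not restore existence. The heavy tail originates in the control problem \eqref{primal}, and competition makes it impossible to avoid. By Lemma \ref{dual}(i), an agent with $\theta_j=0$ can come arbitrarily close to her value with bounded gains. By Theorem \ref{lower}(iii), if $\theta_j>0$, $r\in\setr^*$ and $\kappa\ge\log2$, every square-integrable reply to the equilibrium gives her utility $-\infty$.
\end{remark}

\section{Concluding remarks}\label{CR}

We have determined the worst-case integrability of the CARA equilibrium under a bounded random interest rate, for a mean competition weight less than one. A spanned rate leaves $\|\pi^{(j,*)}\|$ with exponential tails but can destroy the BMO property. An unspanned rate leaves exactly the moments of order less than $q^*$. In both cases the equilibrium exists in $\seta$; the non-existence results for these populations concern the smaller classes $\cH^{\mathrm{BMO}}$ and $\cH^q$.

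Our unspanned examples depend on the Brownian path at arbitrarily fine scales. We do not know whether power tails can occur when $r$ is a smooth function of a diffusion factor. We also do not know whether the endpoint tail bound of Theorem \ref{upper}, proved under $\BQ$, holds under $\BP$ for every bounded Sharpe ratio.

\appendix

\section{Duality and the drawdown estimate}

\begin{proof}[Proof of Lemma \ref{dual}]
We drop the subscripts $r,x$, and let $u_b$ be the infimum of $\Phi$ over $\cG_b$. By \eqref{fenchel}, $\cD\le u_b$ on $\cZ$.

\medskip
\textbf{Step 1. (A dual maximizer)}
On $L^\infty$, the function $F\mapsto\inf_{G\in\cG_b}\BE[e^{-R(x+F+G(T))}]$ is convex and bounded on bounded sets. So it has a subgradient $-\nu\in(L^\infty)^*$ at $0$. The function is invariant under adding $G(T)$ with $G\in\cG_b$, so $\nu$ vanishes on these variables. Moreover,
\begin{equation}\label{subgrad}
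\BE\big[e^{-R(x+F)}\big]+\nu(F)\ge u_b\ge0,\qquad F\in L^\infty.
\end{equation}
Taking $F=\lambda\one_A$ and $\lambda\to\infty$ shows that $\nu\ge0$. Taking $F=-\lambda\one_{A_k}$ with $A_k\downarrow\emptyset$ gives $\limsup_k\nu(\one_{A_k})\le\BE[e^{-Rx}]/\lambda$ for every $\lambda>0$. So $\nu$ is countably additive and has a density $Z\ge0$.

Put $\zeta\triangleq-R^{-1}\log(Z/R)\in(-\infty,\infty]$. Insert in \eqref{subgrad} the truncation of $\zeta-x$ to $[-k,k]$. The integrand $e^{-R(x+F)}+ZF$ decreases with $k$, and monotone convergence gives $\cD(Z)\ge u_b$. Hence $Z\log Z$ is integrable, $Z\in\cZ$, and $\cD(Z)=u_b=\max_\cZ\cD$.

\medskip
\textbf{Step 2. (The first-order condition)}
Let $Z'\in\cZ$. The integrand of $\cD$ is concave. Along $Z+\varepsilon(Z'-Z)$, its difference quotients increase to $(Z'-Z)(\zeta-x)$ as $\varepsilon\downarrow0$, with the convention $0\cdot\infty=0$. By monotone convergence, this limit is integrable and has nonpositive mean. Using also $Z'=0$ and $Z'=2Z$, we find
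\begin{equation}\label{foc}
\BE[Z(\zeta-x)]=0,\qquad Z'\zeta\in L^1(\BP),\qquad\BE[Z'(\zeta-x)]\le0\quad\text{for all }Z'\in\cZ.
\end{equation}
The choice $Z'=N(T)$ shows that $\zeta\in L^1(\BQ)$, and hence $Z>0$.

\medskip
\textbf{Step 3. (The optimal wealth)}
Put $Z(t)\triangleq\BE_t[Z]$ and $\BP^*\triangleq(Z/Z(0))\cdot\BP$. Bounded stopped versions of $\tW$ belong to $\cG_b$, so $\tW$ is a $\BP^*$-local martingale. All $\BP^*$-martingales are continuous. By the Kunita--Watanabe decomposition,
\[
\xi(t)\triangleq\BE^*_t[\zeta]=x+\int_0^tg\dd\tW+U(t),
\]
where $U$ is a $\BP^*$-local martingale orthogonal to $\tW$ with $U(0)=0$.

Let $\tau$ be a stopping time up to which $\xi$ and $U$ are bounded. For small $\varepsilon$, both $Z(1\pm\varepsilon U(\tau))$ lie in $\cZ$. So \eqref{foc} gives $0=\BE^*[(\zeta-x)U(\tau)]=\BE^*[U(\tau)^2]$. Thus $U=0$.

\medskip
\textbf{Step 4. (The drawdown estimate)}
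The density process of $\BQ$ with respect to $\BP^*$ is $D(t)\triangleq Z(0)N(t)/Z(t)$. Since $\zeta\in L^1(\BQ)$,
\[
\BE^*[D(T)\log^+D(T)]=\EQ[\log^+D(T)]<\infty.
\]
Put $\Lambda\triangleq\sup_tD(t)/D(T)\ge1$. Doob's $L\log L$ inequality gives $\EQ[\Lambda]=\BE^*[\sup_tD(t)]<\infty$. Therefore
\[
\Gamma_0\triangleq\log\Lambda+2\sup_t|\log N(t)|
\]
has an exponential moment, and $Z/Z(t)\le e^{\Gamma_0}$ for all $t$.

We have $R_-\zeta\le\log(1+R_+/Z)$ and $\BE^*_t[1/Z]=1/Z(t)$. Also $R_+/Z=(R_+/R)e^{R\zeta}\le Ke^{R_+\zeta^+}$. By Jensen's inequality,
\[
R_-\xi(t)\le\log\Big(1+\frac{R_+}{Z(t)}\Big)\le\log\Big(1+\frac{R_+}{Z}\Big)+\Gamma_0\le R_+\zeta^++\log(1+K)+\Gamma_0.
\]
This is \eqref{drawdown} with $\Gamma\triangleq K\zeta^-+(\log(1+K)+\Gamma_0)/R_-$. Here $\zeta^-$ has an exponential moment because $Z=Re^{-R\zeta}$ is integrable.

\medskip
\textbf{Step 5. (Admissibility)}
Let $A\in\cF_t$ be an event on which $Z(t)$ is bounded. Then
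\[
Z'\triangleq Z\one_{A^c}+\one_AZ(t)N(T)/N(t)
\]
belongs to $\cZ$. By \eqref{foc},
\[
0\ge\BE[(Z'-Z)(\zeta-x)]=\BE\big[\one_AZ(t)\big(\EQ_t[\zeta]-\xi(t)\big)\big].
\]
Together with Step 4, this shows that $\EQ_t[\zeta]\le\xi(t)\le K\zeta+\Gamma$ for all $t$. So the $\BQ$-local martingale $\xi$ is of class (D), and $\widehat G\triangleq\xi-x\in\cG$. By \eqref{foc} and the equality case of \eqref{fenchel}, $\Phi(\widehat G)=\cD(Z)=u_b$.

\medskip
\textbf{Step 6. (Optimality and uniqueness)}
Let $G\in\cG$ with $\Phi(G)<\infty$. Then $G(T)^-$ has an exponential moment. So does $\sup_tG(t)^-$, by Doob's inequality for the $\BQ$-submartingale $e^{\lambda G^-}$ with small $\lambda>0$. Since $Z\log Z$ is integrable, the inequality $zw\le e^w+z\log z$ gives $\sup_tG(t)^-\in L^1(\BP^*)$.

The $\BP^*$-local martingale $G$ is therefore a supermartingale, and $\BE[ZG(T)]\le0$. By \eqref{fenchel},
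\[
\Phi(G)\ge\cD(Z)-\BE[ZG(T)]\ge u_b.
\]
Equality forces $x+G(T)=\zeta$, that is, $G=\widehat G$. Hence $u(r,x)=u_b$ and $Z=Z(r,x)$, which proves all three assertions.
\end{proof}

\end{document}
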